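# Differentially Private Deadline-Based Learning with Record-Dependent Running Times

Claude

*Autonomous unpublished manuscript*

## Abstract

In deadline-based learning, each agent averages the gradients that it finishes within a fixed time. The existing privacy analysis takes running times to be independent of the records, yet one slow record can displace a whole mini-batch. We determine the worst-case Rényi privacy loss of one noisy gradient under arbitrary record-dependent running times. An agent visits at most $B$ of its $m$ records in a secret random order, hides when it stopped, and adds Gaussian noise of $\sigma$ times the clipping norm. Let the order $\rho$ be at most a small constant times $\sigma\min\{\sigma,\sqrt m\}$, which requires $\sigma$ to exceed an absolute constant. As $B,\sigma\to\infty$, the loss is asymptotic to $\frac{\rho}{m^2\sigma^2}\big(2+\frac{\ln^2B}{4\sigma^2}\big)$ if the evaluation in progress at the deadline is aborted, and to $\frac{2\rho\ln^2B}{m^2\sigma^2}$ if it is finished. For the worst stopping rule it is $\Theta\big(\frac{\rho B}{m^2\sigma^2}\big)$. Generic amplification by subsampling gives only $\frac{\rho B^2}{m^2\sigma^2}$. For small noise, we prove a barrier for every accurate agent that never abandons an evaluation early. Dividing the deadline among $k$ shards admits noise about $k$ times smaller, at the price of ignoring records that need more than a $1/k$ share of the deadline.

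## Introduction

Collaborative training is slowed down by its slowest participant. A standard remedy is to fix the computing time instead of the batch size (Ferdinand et al. 2019; Reisizadeh et al. 2019). Ding et al. (2021) combined this remedy with differential privacy (DP). In their algorithm `Q-DPSGD-1`, an agent averages the gradients completed by a deadline, adds Gaussian noise, updates its model and transmits a quantized copy. They charge $8\rho/(m^2\sigma^2)$ of Rényi DP per round, whatever the size of the (nonempty) batch.

In their model, the number of completed gradients depends only on the speed of the machine. In practice it also depends on the records, since long documents, dense feature vectors and large graphs take longer to process. A record then affects the batch in two ways: it contributes a gradient, and it decides how many other records get in. This leads to our question. *How private is a deadline-based mini-batch when the records determine the running times?*

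The usual sensitivity argument suggests a large loss. A record is reached with probability up to $B/m$, and it can then move the average by the whole clipping norm. The resulting bound is of order $B^2$ times the loss of full-batch gradient descent. We show that for large noise the true factor is far smaller, and that it depends on what happens to the last evaluation.

| How the batch ends | Worst-case loss, in units of $\rho/(m^2\sigma^2)$ |
|---|---|
| Full batch (standard) | $2$ |
| Deadline, last evaluation aborted | $\sim 2+\ln^2B/(4\sigma^2)$ |
| Deadline, last evaluation finished | $\sim 2\ln^2B$ |
| Worst stopping rule | $\Theta(B)$ |
| Generic subsampling bound | order $B^2$ |

The three middle rows are new. They assume a hidden batch size and the large-noise condition (2) below, and $\sim$ refers to $B,\sigma\to\infty$. Our contributions are as follows.

- We find the worst-case loss of both deadline rules under condition (2), including the leading constants, in every dimension and with no bound on running times. With aborts, a deadline is asymptotically as private as the full batch exactly when $\sigma/\ln B\to\infty$.
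- Under the same condition, every stopping rule improves on the generic bound by a factor of order $B$, and some rule does no better. This covers token budgets and tests that enlarge a batch after inspecting its gradients.
- For small noise, we show that an accurate private agent must abandon slow evaluations before the deadline. We give a sharded version of `Q-DPSGD-1` that does so, and we determine its privacy loss and bias and bound its variance.

## Related Works

Rényi amplification by subsampling is well understood when the batch is drawn independently of the data (Abadi et al. 2016; Wang, Balle, and Kasiviswanathan 2019; Mironov, Talwar, and Zhang 2019; Schuchardt et al. 2024). For large noise, such a batch is about as private as the full batch (Räisä, Jälkö, and Honkela 2024). These results apply to our setting if the stopped mean is treated as an arbitrary bounded function of $B$ sampled records. That route cannot beat the order $\rho B^2/(m^2\sigma^2)$, which is attained by the function that indicates whether one marked record was sampled.

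The closest recent analyses concern batches truncated to a maximum count (Ganesh 2025), observable counts (Feldman, McMillan, and Talwar 2026), and division by the realized count (Wang et al. 2026). In all of them, one record displaces at most one other. Bun et al. (2022) show that data-dependent survey designs can destroy amplification. Work on timing attacks protects against an observer who measures the running time (Haeberlen, Pierce, and Narayan 2011; Ratliff and Vadhan 2024). Our leak is in the released value, and it remains when every message is sent at a fixed time.

We borrow two ideas. The first is an exchangeability identity from budget-constrained simulation, for the mean of the runs completed by a deadline (Glynn and Heidelberger 1990). That literature also studies the bias caused by finishing the last run, and averages of per-processor means (Glynn and Heidelberger 1991). The second is the comparison of Gaussian mixtures through Hermite expansions, as in Wu and Yang (2020). To our knowledge, the privacy loss of a stopped mean has not been determined before.

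## Problem Setting and Preliminaries

Each agent holds $m$ records $D=(\theta_1,\dots,\theta_m)$. Two datasets are neighbors if one record is replaced. Fix an agent and a round. Record $\theta_j$ has gradient $g_j\in\mathbb R^p$ and running time $c_j\in(0,\infty)$. The deadline is $T_d$, and $B$ is a public cap on the batch size with $4\le B\le m$.

**Assumption 1.** *Gradients are clipped, and rescaled so that $\|g_j\|\le1$.*

**Assumption 2.** *The time $c_j$ is an arbitrary function of $\theta_j$, the current model, and a random machine state that is independent of the data and of the sampling. It does not depend on the other records or on the order of evaluation.*

**Assumption 3.** *Each round uses a fresh uniformly random order $\pi$. The order, the batch size and the moment of stopping are not revealed. Noise is added even if the batch is empty.*

A *stopping rule* reads $\theta_{\pi(1)},\theta_{\pi(2)},\dots$ and stops after $\tau$ records, where $1\le\tau\le B$. It keeps the first $N\in\{\tau-1,\tau\}$ of them. Both decisions depend only on the records read so far. The agent releases

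$$\mathcal M(D)=Y+\zeta,\qquad Y=\frac1N\sum_{j=1}^Ng_{\pi(j)},\qquad \zeta\sim\mathcal N(0,\sigma^2I_p),\tag{1}$$

with $Y=0$ if $N=0$. The two deadline rules take $\tau$ to be the first $j$ with $c_{\pi(1)}+\dots+c_{\pi(j)}>T_d$, or $\tau=B$ if there is no such $j\le B$.

- The *aborting rule* keeps the records completed by time $T_d$. This is the rule of `Q-DPSGD-1`.
- The *finishing rule* keeps all $\tau$ records.

### Differential Privacy

**Definition 1** (RDP; Mironov 2017)**.** *For $\rho>1$, let $\mathscr D_\rho(P'\|P)=\frac1{\rho-1}\ln\mathbb E_P(dP'/dP)^\rho$. A mechanism is $(\rho,\epsilon)$-RDP if this divergence is at most $\epsilon$ for its output laws on all neighboring datasets.*

**Lemma 1** (Mironov 2017; van Erven and Harremoës 2014)**.** *RDP is preserved by post-processing and by mixing over data-independent randomness, and it adds under adaptive composition. A $(\rho,\epsilon)$-RDP mechanism is $\big(\epsilon+\frac{\ln(1/\delta)}{\rho-1},\delta\big)$-DP.*

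By Lemma 1 we may condition on the machine state and on any coins used by the rule. Let $\epsilon_{\rm ab}(\rho)$ and $\epsilon_{\rm fin}(\rho)$ be the suprema of $\mathscr D_\rho(\mathcal M(D')\|\mathcal M(D))$ for the two deadline rules, over all gradients, running times and neighbors. Let $\epsilon_{\rm any}(\rho)$ be the supremum taken also over all stopping rules. Upper bounds on these quantities pass to quantized messages by post-processing. Lower bounds refer to the noisy gradient (1).

All constants written $C$, $O(\cdot)$ or $\Theta(\cdot)$ are absolute. For a sufficiently small absolute constant $\eta>0$, our large-noise condition is

$$1<\rho\le\eta\,\sigma\min\{\sigma,\sqrt m\}.\tag{2}$$

## Main Methods

### A Single Deadline

Our analysis rests on the following estimate. It shows that, for large noise, privacy depends on the sensitivity of the first two moments of $Y$, even when $Y$ itself is very sensitive.

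**Lemma 2** (Two moments suffice)**.** *Let $Y,Y'$ be random vectors in the unit ball that agree outside an event $\mathcal E$, and let $\|\mu\|\le1$. Put $X=Y-\mu$, $X'=Y'-\mu$ and*

$$d=\mathbb E[X'-X],\qquad \Gamma=\mathbb E[X'X'^\top-XX^\top],\qquad \kappa=\mathbb E\big[\mathbf 1_{\mathcal E}(\|X\|^3+\|X'\|^3)\big],$$

$$\Lambda^2=\frac{\|d\|^2}{\sigma^2}+\frac{\|\Gamma\|_F^2}{2\sigma^4},\qquad b=\Lambda+\frac{\kappa}{\sigma^2}.$$

*Let $P,P'$ be the laws of $Y+\zeta$ and $Y'+\zeta$, with $\zeta\sim\mathcal N(0,\sigma^2I_p)$ independent of $(Y,Y')$. If $1<\rho\le\sigma^2/50$ and $\rho b\le1/50$, then*

$$\Big|\mathscr D_\rho(P'\|P)-\frac{\rho\Lambda^2}2\Big|\le C\rho b^2\Big(\frac1\sigma+\rho b\Big).$$

**Privacy guarantee.** We begin with the rule used by `Q-DPSGD-1`.

**Theorem 1** (Aborting rule)**.** *Under Assumptions 1–3 and condition (2),*

$$\epsilon_{\rm ab}(\rho)=\frac{\rho}{m^2\sigma^2}\Big(2+\frac{L^2}{4\sigma^2}\Big)\Big(1+O\Big(\frac1\sigma+\frac1{\sqrt m}\Big)\Big),\qquad L=\ln B+O(\sqrt{\ln B}).$$

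**Remark 1.** *A slow record in position $j+1$ cuts the batch down to $j$ records. By exchangeability, the cut does not bias the average. It does raise the variance to about $1/j$. Each position has probability $1/m$, so the variance moves by about $(\ln B)/m$. This is the second term.*

**Remark 2.** *Fix $\rho$, and let $B,\sigma\to\infty$ with $(\ln B)/\sigma\to\lambda$. The charge $8\rho/(m^2\sigma^2)$ of Ding et al. (2021) remains valid for all record-dependent running times if $\lambda<\sqrt{24}$, and fails if $\lambda>\sqrt{24}$. This concerns a wider model than theirs, in which speeds do not depend on the records.*

Finishing the last evaluation avoids wasted work, but it has a price in privacy that does not fade as the noise grows.

**Theorem 2** (Finishing rule)**.** *Under Assumptions 1–3 and condition (2),*

$$\epsilon_{\rm fin}(\rho)=\frac{2\rho\,(\ln B+O(1))^2}{m^2\sigma^2}\Big(1+O\Big(\frac1\sigma+\frac{\ln B}{\sqrt m}\Big)\Big).$$

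**Theorem 3** (Arbitrary stopping rules)**.** *Under Assumptions 1–3 and condition (2), $\epsilon_{\rm any}(\rho)=\Theta\big(\rho B/(m^2\sigma^2)\big)$.*

The next result shows that some restriction on the noise is necessary, and that changing the estimator does not help.

**Theorem 4** (Small noise)**.** *(a) For all $\sigma>0$ and $\rho>1$,*

$$\epsilon_{\rm ab}(\rho)\ge\frac{2\rho}{\sigma^2}-\frac{\rho\ln m}{\rho-1}.$$

*(b) Consider any agent that learns about records only by evaluating them one at a time, starts at least one evaluation, never abandons one before $T_d$, and outputs $o\in\mathbb R$ by time $T_d$. Suppose that $\Pr[vo\le0]\le\beta$ whenever all gradients equal $v\in\{-1,1\}$ and all times equal $T_d/B$. If the agent is $(\epsilon,\delta)$-DP for arbitrary running times, then $e^\epsilon\beta+\delta\ge\frac1{2m}$.*

**Remark 3.** *Gaussian noise of scale $\sigma$ achieves $\beta=e^{-1/(2\sigma^2)}$. For $\delta\le1/(4m)$, any agent in (b) with this accuracy has $\epsilon\ge\frac1{2\sigma^2}-\ln(4m)$. At the customary scale $\sigma=\Theta(1/B)$, a single round then costs $\Omega(B^2)-\ln(4m)$.*

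### Sharded Deadlines

Theorem 4 tells us to abandon slow evaluations early. Algorithm 1 does this by giving each of $k$ disjoint shards its own share of the deadline. A slow record can then hold up only its own shard. The model update is that of Ding et al. (2021), with quantizer $Q$, mixing weights $w_{ij}$ and step sizes $\alpha,\gamma$. The case $k=1$ is `Q-DPSGD-1` under Assumption 3.

**Algorithm 1** Sharded `Q-DPSGD-1` at agent $i$

> **Input:** $T_d$, $B$, and a common divisor $k$ of $m$ and $B$ with $B/k\ge4$.
> Split the record indices into $k$ fixed shards of size $m/k$, and set $x_{i,0}=0$.
> **for** $t=0,\dots,T-1$ **do**
> 1. At a fixed time, send $Q(x_{i,t})$ to the neighbors $\mathcal N_i$ and collect their messages.
> 2. On each shard $s$, run the aborting rule with an independent order, deadline $T_d/k$ and cap $B/k$. Call the mean $Y_s$.
> 3. Set $G=\frac1k\sum_sY_s$ and draw $\zeta\sim\mathcal N(0,\sigma^2I_p)$.
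> 4. Set $x_{i,t+1}=(1-\gamma+\gamma w_{ii})x_{i,t}+\gamma\sum_{j\in\mathcal N_i}w_{ij}Q(x_{j,t})-\alpha\gamma(G+\zeta)$.
>
> **end for**

**Privacy guarantee.** Let $\epsilon_k(\rho)$ be the worst-case loss of releasing $G+\zeta$.

**Theorem 5.** *Under Assumptions 1–3, if $1<\rho\le\eta\,k\sigma\min\{k\sigma,\sqrt{m/k}\}$, then*

$$\epsilon_k(\rho)=\frac{\rho}{m^2\sigma^2}\Big(2+\frac{L_k^2}{4k^2\sigma^2}\Big)\Big(1+O\Big(\frac1{k\sigma}+\sqrt{\frac km}\Big)\Big),$$

*where $L_k=\ln(B/k)+O(\sqrt{\ln(B/k)})$. The transcript of Algorithm 1 is $\big(T\epsilon_k(\rho)+\frac{\ln(1/\delta)}{\rho-1},\delta\big)$-DP.*

**Bias and variance.** Convergence analyses of SGD use the mean and the variance of the gradient estimate, so we record both.

**Theorem 6.** *Under Assumptions 1–3, fix the model and the machine state, and let $\bar c=\frac1m\sum_jc_j$. Then*

$$\mathbb EG=\frac1m\sum_{j=1}^mg_j\mathbf 1\{c_j\le T_d/k\},\qquad \mathbb E\|G-\mathbb EG\|^2\le C\Big(\frac{\ln B}B+\frac{\bar c\,\ln^2B}{T_d}\Big).$$

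**Remark 4.** *In the range of Theorem 5, $k\sigma\ge\ln(B/k)$ gives the full-batch loss up to a constant factor. With $k$ of order $B$, the range reaches noise of order $\sqrt\rho/B$, provided $m/B\ge C\rho$. The variance bound does not depend on $k$, and it involves the average running time, not the largest. The estimate is exactly unbiased if no record takes longer than $T_d/k$.*

## Worst-Case Instances

We report no experiments. The lower bounds come from three one-dimensional instances, which can also serve as tests for a privacy audit. The datasets differ in $\theta_1$. The other $m-1$ records, called *common*, each take time $T_d/B$. We call their gradients *balanced* if $\lfloor(m-1)/2\rfloor$ equal $1$, as many equal $-1$, and the remaining one, if any, equals $0$.

**Instance 1 (aborting).** The common gradients are balanced. Record $\theta_1$ has $(g,c)=(1,T_d/B)$ in $D$ and $(-1,T_d)$ in $D'$. Here $N=1$ is possible only under $D'$, so publishing the batch size would make the loss infinite.

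**Instance 2 (finishing).** All common gradients equal $-1$. Record $\theta_1$ has $(g,c)=(-1,T_d/B)$ in $D$ and $(1,2T_d)$ in $D'$.

**Instance 3 (arbitrary rule).** The common gradients are balanced. Record $\theta_1$ has gradient $0$ in both datasets, and carries a mark in $D'$ only. The rule stops after $h=\lfloor B/2\rfloor$ records if it has seen the mark and the sum of the gradients is positive. Otherwise it reads $B$ records. It keeps all that it reads.

## Conclusion

For large noise and a hidden batch size, we have determined the privacy cost of letting the records decide when a mini-batch ends. Relative to the full batch, aborting at the deadline adds a term that vanishes once $\sigma\gg\ln B$. Finishing the last evaluation costs a factor $\ln^2B$, and the worst stopping rule costs a factor of order $B$. For small noise, slow evaluations must be abandoned early, and sharding is one way to do so. We have not optimized the constants in the error terms, so the formulas are not yet a numerical accountant. The small-noise loss of a single deadline with running times of bounded ratio remains open.

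## Appendix: Proofs

### Proof of Lemma 2

Write the output as $\mu+\sigma z$. Let $\|\cdot\|_s$ denote the $L^s$ norm for a standard Gaussian $z$, and set $e_u(z)=\exp(\langle u,z\rangle-\|u\|^2/2)$. Relative to the standard Gaussian, $P$ and $P'$ have densities $r=\mathbb Ee_{X/\sigma}$ and $r'=\mathbb Ee_{X'/\sigma}$. Every vector $u$ that occurs has $\|u\|\le2/\sigma$.

**Step 1: expansion.** We use Gaussian hypercontractivity: a polynomial $H$ of degree at most $j$ satisfies $\|H\|_s\le(s-1)^{j/2}\|H\|_2$ for $s\ge2$ (Janson 1997, Chapter 5). The degree-$j$ term of the Hermite expansion of $e_u$ has $L^2$ norm $\|u\|^j/\sqrt{j!}$. For $2\le s\le\sigma^2/4$ we have $\sqrt s\|u\|\le1$, and summing over $j$ gives

$$e_u=1+\langle u,z\rangle+\tfrac12(\langle u,z\rangle^2-\|u\|^2)+R_u,\qquad \|R_u\|_s\le s^{3/2}\|u\|^3,\qquad \|e_u-1\|_s\le3\sqrt s\|u\|.$$

Hence $r'-r=H+R$, where

$$H=\frac{\langle d,z\rangle}\sigma+\frac{\langle\Gamma,zz^\top-I_p\rangle}{2\sigma^2},\qquad R=\mathbb E\big[\mathbf 1_{\mathcal E}(R_{X'/\sigma}-R_{X/\sigma})\big].$$

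The functions $H$ and $R$ are orthogonal. Also $\|H\|_2=\Lambda$, $\|H\|_s\le s\Lambda$ and $\|R\|_s\le s^{3/2}\kappa/\sigma^3$. Therefore

$$\|r'-r\|_s\le sb,\qquad \|r'-r\|_2^2=\Lambda^2+O(b^2/\sigma^2).\tag{3}$$

**Step 2: the likelihood ratio.** By convexity, for every $s>0$,

$$\mathbb E_zr^{-s}\le\sup_u\mathbb E_ze_u^{-s}\le\exp\big(2s(s+1)/\sigma^2\big).$$

Put $f=(r'-r)/r$, so that $\mathbb E_Pf=0$. For $2\le q\le\sigma^2/8$, Cauchy–Schwarz and (3) give

$$\mathbb E_P|f|^q\le\|r'-r\|_{2q}^q\,(\mathbb E_zr^{2-2q})^{1/2}\le(2qb)^qe^{4q^2/\sigma^2}\le(4qb)^q.\tag{4}$$

By Hölder's inequality,

$$\big|\mathbb E_Pf^2-\|r'-r\|_2^2\big|\le\|r'-r\|_4^2\,\|1-r\|_4\,\|1/r\|_4\le Cb^2/\sigma.$$

Thus $\mathbb E_Pf^2=\Lambda^2+O(b^2/\sigma)$.

**Step 3: the divergence.** Let $\nu=\lceil\rho\rceil$. For $x\ge-1$, Taylor's formula reads

$$(1+x)^\rho=1+\rho x+\rho(\rho-1)\psi(x),\qquad \psi(x)=x^2\int_0^1(1-s)(1+sx)^{\rho-2}\,ds.$$

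We claim that $|\psi(x)-x^2/2|\le2\rho|x|^3(1+|x|)^\nu$. For $x\ge-1/2$, the mean value theorem gives $|(1+sx)^{\rho-2}-1|\le4\rho|x|(1+|x|)^\nu$, which proves the claim. For $x<-1/2$, the integrand lies in $[0,1]$, so the difference is at most $x^2/2\le|x|^3$.

Since $\nu+3\le5\rho\le\sigma^2/8$ and $4e\nu b\le1/2$, inequality (4) yields

$$\mathbb E_P|f|^3(1+|f|)^\nu\le\sum_{j=0}^\nu\frac{\nu^j}{j!}\big(4(j+3)b\big)^{j+3}\le(4eb)^3\sum_{j\ge0}(j+3)^3(4e\nu b)^j\le Cb^3.$$

Consequently $\mathbb E_P(1+f)^\rho=1+y$, where

$$y=\rho(\rho-1)\Big(\frac{\Lambda^2}2+O\Big(\frac{b^2}\sigma+\rho b^3\Big)\Big),\qquad 0\le y\le C\rho(\rho-1)b^2.$$

Finally, $|\ln(1+y)-y|\le y^2/2$, and $y^2/(\rho-1)\le C\rho^3b^4\le C\rho^2b^3$. Dividing by $\rho-1$ proves the lemma. ∎

### Moments of a Stopped Mean

Let $D$ and $D'$ differ in $\theta_1$, with gradient and time $(g,c)$ and $(g',c')$ respectively. Run both with the same order. The position $I$ of $\theta_1$ is uniform on $\{1,\dots,m\}$ and independent of the relative order of the common records. We use the following notation.

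- $A_j$ is the mean gradient of the first $j$ common records, with $A_0=0$.
- $S_j$ is their total running time, with $S_0=0$.
- $\mu=A_{m-1}$ is the mean of all common gradients.
- $Z_j=\max_{j\le l\le m-1}\|A_l-\mu\|$.
- $\mathcal E=\{\tau\ge I\}$.

The event $\mathcal E$ is decided before $\theta_1$ is read. It is therefore the same in both runs, and $Y=Y'$ outside it. From now on, $d,\Gamma,\kappa,\Lambda,b$ refer to this coupling.

**Lemma 3.** *For $1\le j\le m-1$, we have $\mathbb E\|A_j-\mu\|^2\le1/j$, $\mathbb E\|A_j-\mu\|^4\le4/j^2$ and $\mathbb EZ_j^4\le16/j^2$. For every stopping rule,*

$$\|d\|\le\frac{C\sqrt B}m,\qquad \|\Gamma\|_F\le\frac{C\ln B}m,\qquad \kappa\le\frac Cm.\tag{5}$$

*Proof.* A convex function of a sample sum has no larger expectation without replacement than with replacement (Hoeffding 1963, Theorem 4; for vectors, Gross and Nesme 2010). With replacement, the centered summands have norm at most $2$ and second moment at most $1$. Their sum has second moment at most $j$, and fourth moment at most $4j+3j(j-1)\le4j^2$. The sequence $A_{m-1},A_{m-2},\dots,A_1$ is a martingale, so Doob's inequality gives $\mathbb EZ_j^4\le(4/3)^4\cdot4/j^2\le16/j^2$.

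On $\mathcal E$ we have $I\le B$ and $N\ge I-1$. If $I=i\ge2$, then $Y$ equals $A_{i-1}$, or equals $((N-1)A_{N-1}+g)/N$ with $N\ge i$. In both cases $\|X\|\le Z_{i-1}+2/i$. If $I=1$, then $\|X\|\le2$. The same bounds hold for $X'$. Hence, for $q\in\{1,2,3\}$,

$$\mathbb E\big[\mathbf 1_{\mathcal E}(\|X\|^q+\|X'\|^q)\big]\le\frac Cm\sum_{i=1}^Bi^{-q/2}.$$

The three cases give (5). ∎

By (5), $b\le C\sqrt B/(m\sigma)$. Condition (2) therefore implies $\rho b\le C\eta$ and $1/\sigma\le\sqrt\eta$. For small $\eta$, Lemma 2 applies to every rule and every pair of neighbors.

The next lemma is the finite-population form of the identity used by Glynn and Heidelberger (1990).

**Lemma 4.** *For the aborting rule, $\mathbb EY=\frac1m\sum_jg_j\mathbf 1\{c_j\le T_d\}$. In particular $\|d\|\le2/m$.*

*Proof.* For $j\ge1$, the event $\{N=j\}$ is unchanged by permuting the first $j$ positions. Hence $\mathbb E[Y\mathbf 1\{N=j\}]=\mathbb E[g_{\pi(1)}\mathbf 1\{N=j\}]$. Sum over $j$, and use $\{N\ge1\}=\{c_{\pi(1)}\le T_d\}$. ∎

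### Proof of Theorem 1

Let $a$ be the largest $j\in\{0,\dots,B-1\}$ with $S_j+c\le T_d$, and let $a=-1$ if there is none. Define $a'$ in the same way with $c'$ in place of $c$, and $\bar a$ with $0$ in place of $c$. Suppose $\theta_1$ has $j=I-1$ predecessors. There are three cases.

- If $j\le a$, then $\theta_1$ is completed, and the batch consists of $\theta_1$ and the first $a$ common records.
- If $a<j\le\bar a$, then $\theta_1$ is aborted, and $Y=A_j$.
- If $j>\bar a$, then $\theta_1$ is not reached.

So for any function $F$,

$$m\,\mathbb E[\mathbf 1_{\mathcal E}F(Y)]=\mathbb E\Big[(a+1)F\Big(\frac{aA_a+g}{a+1}\Big)+\sum_{a<j\le\bar a}F(A_j)\Big],\tag{6}$$

where the first term is $0$ if $a=-1$.

**Upper bound.** Exchanging $D$ and $D'$ does not change $\Lambda$, so assume $c\le c'$. Then $a'\le a$. Apply (6) to both datasets with $F(y)=(y-\mu)(y-\mu)^\top$, and subtract. The two sums cancel except on $a'<j\le a$. What remains of them has expected Frobenius norm at most

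$$\sum_{j=0}^{B-1}\mathbb E\|A_j-\mu\|^2\le2+\ln B.$$

For each dataset, the first term of (6) has norm at most $8+2\max_{1\le j<B}j\|A_j-\mu\|^2$. Splitting $j$ into dyadic blocks and using Lemma 3,

$$\mathbb E\max_{1\le j<B}j\|A_j-\mu\|^2\le\Big(\sum_{l\ge0:\,2^l<B}\mathbb E\big(2^{l+1}Z_{2^l}^2\big)^2\Big)^{1/2}\le8\sqrt{1+\log_2B}.$$

Thus $m\|\Gamma\|_F\le\ln B+C\sqrt{\ln B}$. Lemma 4 gives $m\|d\|\le2$.

**Lower bound.** In Instance 1 we have $\mu=0$, $a=\bar a=B-1$ and $a'=0$. Lemma 4 gives $m|d|=2$. The common gradients have variance at least $(m-2)/(m-1)$, so the variance formula for sampling without replacement gives

$$\mathbb EA_j^2\ge\frac1j-\frac1{m-1}.\tag{7}$$

By (6) and Lemma 3,

$$m\Gamma=1+\sum_{j=1}^{B-1}\mathbb EA_j^2-\frac{\mathbb E((B-1)A_{B-1}+1)^2}B\ge\ln B-1.$$

**Conclusion.** The two bounds show that

$$\Lambda_*^2:=\sup\Lambda^2=\frac4{m^2\sigma^2}+\frac{L^2}{2m^2\sigma^4},\qquad L=\ln B+O(\sqrt{\ln B}).$$

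Since $\kappa\le C/m$, every pair has $b\le C\Lambda_*$. Condition (2) gives $\rho\Lambda_*\le C(1/\sqrt m+(\ln B)/m)\le C/\sqrt m$. Lemma 2 now yields $\epsilon_{\rm ab}(\rho)=\frac\rho2\Lambda_*^2\big(1+O(1/\sigma+1/\sqrt m)\big)$. ∎

### Proof of Theorem 2

The two deadline rules have the same $\tau$ and the same event $\mathcal E$. Let $U$ be the finishing mean minus the aborting mean $Y^{\rm ab}$. Either $U=0$, or an evaluation is aborted and $U=(g_{\pi(\tau)}-Y^{\rm ab})/\tau$. Define $U'$ likewise for $D'$. Outside $\mathcal E$ we have $U=U'$. Again assume $a'\le a$, and write $j=I-1$.

On the $a+1$ positions $j\le a$, we have $\|U\|\le2/(a+2)$. These positions contribute at most $2$ to $m\|\mathbb E[U'-U]\|$ through $U$. In the same way, the positions $j\le a'$ contribute at most $2$ through $U'$.

The remaining contributions are $(g'-A_j)/(j+1)$ for $a'<j\le a$, and $(g'-g)/(j+1)$ for $a<j\le\bar a$. Their norms sum to at most $2\sum_{i=1}^B1/i$. Adding the bound of Lemma 4, the finishing rule satisfies

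$$m\|d\|\le6+2\sum_{i=1}^B\frac1i.$$

In Instance 2, $Y=-1$ always, while $Y'=-1+2/I$ if $I\le B$ and $Y'=-1$ otherwise. Hence $md=2\sum_{i=1}^B1/i$.

Combining these bounds with (5),

$$\sup\Lambda^2=\frac{4(\ln B+O(1))^2}{m^2\sigma^2}\big(1+O(\sigma^{-2})\big).$$

Every pair has $b\le C(\ln B)/(m\sigma)$, so $\rho b\le C(\ln B)/\sqrt m$ by (2). Lemma 2 completes the proof. ∎

### Proof of Theorem 3

The upper bound follows from Lemma 2 and $b\le C\sqrt B/(m\sigma)$.

For the lower bound, take Instance 3, and let $V$ be the sum of the first $h$ gradients. Under $D$ the rule always reads $B$ records. The two runs differ only on $\{I\le h,\ V>0\}$, where $Y'=V/h$. On this event the unread gradients sum to $-V$, so the conditional mean of $Y$ given the first $h$ records is at most $V/B$.

Given $I\le h$, the sum $V$ has the symmetric law of $jA_j$ with $j=h-1$. Therefore

$$d\ge\frac hm\Big(\frac1h-\frac1B\Big)\frac{\mathbb E|jA_j|}2\ge\frac{\mathbb E|jA_j|}{4m}.$$

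Here $B/5\le j\le(m-1)/2$. By (7), $\mathbb E(jA_j)^2\ge j/2$, and by Lemma 3, $\mathbb E(jA_j)^4\le4j^2$. Hölder's inequality gives

$$\mathbb E|jA_j|\ge\frac{(j/2)^{3/2}}{2j}=\frac{\sqrt j}{4\sqrt2}.$$

Thus $\Lambda\ge\sqrt B/(Cm\sigma)$, and so $b\le C\Lambda$. The error in Lemma 2 is at most $C\sqrt\eta\,\rho\Lambda^2$, which is below $\rho\Lambda^2/4$ for small $\eta$. ∎

### Proof of Theorem 4

(a) Let every record of $D$ have $(g,c)=(1,T_d/B)$. Obtain $D'$ by giving $\theta_1$ the values $(-1,T_d)$. Then $P=\mathcal N(1,\sigma^2)$. With probability $1/m$ the record $\theta_1$ comes first and $Y'=-1$, so $P'\ge\frac1m\mathcal N(-1,\sigma^2)$ as measures. Hence

$$\mathbb E_P(dP'/dP)^\rho\ge m^{-\rho}\exp\big(2\rho(\rho-1)/\sigma^2\big).$$

(b) The index of the first record evaluated has a law that does not depend on the data. Some index $j$ is first with probability at least $1/m$. Let $D_v$ be the dataset in the statement. Obtain $D_v'$ by replacing record $j$ with a fixed record of running time $2T_d$.

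When $j$ is first, the agent sees no other record, so $o$ has the same conditional law under $D_1'$ and $D_{-1}'$. One of the events $\{o\le0\}$ and $\{o\ge0\}$ has conditional probability at least $1/2$. So for some $v$,

$$\frac1{2m}\le\Pr_{D_v'}[vo\le0]\le e^\epsilon\Pr_{D_v}[vo\le0]+\delta\le e^\epsilon\beta+\delta.\qquad∎$$

### Proof of Theorem 5

The replaced record lies in one shard $s$. We have $k(G+\zeta)=(Y_s+k\zeta)+\sum_{s'\ne s}Y_{s'}$. The last sum is independent of the first term and has the same law under both datasets. Adding it is post-processing, and it vanishes when the other shards have zero gradients. Thus $\epsilon_k(\rho)$ equals $\epsilon_{\rm ab}(\rho)$ with $(m,B,\sigma)$ replaced by $(m/k,B/k,k\sigma)$, and Theorem 1 gives the formula.

The transcript depends on an agent's records only through its $T$ noisy gradients. Lemma 1 therefore gives the second claim. ∎

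### Proof of Theorem 6

The formula for the mean is Lemma 4, applied to each shard.

For the variance, first let $k=1$. Let $\bar g$ be the mean of all $m$ gradients, and $\bar g_j$ the mean of the first $j$ in the order $\pi$. As in Lemma 3, $\mathbb E\|\bar g_j-\bar g\|\le1/\sqrt j$. Swapping two records changes $\|\bar g_j-\bar g\|$ by at most $2/j$, so its Doob martingale has $j$ increments of size at most $2/j$. Azuma's inequality gives

$$\Pr\big[\|\bar g_j-\bar g\|>1/\sqrt j+x\big]\le e^{-jx^2/8}.$$

Take $x=4\sqrt{(\ln B)/j}$ and a union bound over $j\le B$. Outside an event of probability at most $1/B$, we get $\|Y-\bar g\|^2\le50(\ln B)/(N+1)$. This bound also holds when $N=0$.

By Markov's inequality, $\Pr[N<j]\le j\bar c/T_d$ for $j\le B$. Hence

$$\mathbb E\frac1{N+1}=\frac1{B+1}+\sum_{j=1}^B\frac{\Pr[N<j]}{j(j+1)}\le\frac1B+\frac{\bar c\ln(B+1)}{T_d}.$$

Since $\mathbb E\|Y-\mathbb EY\|^2\le\mathbb E\|Y-\bar g\|^2$ and $\|Y-\bar g\|\le2$, this proves the case $k=1$.

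For general $k$, let $\bar c_s$ be the mean running time in shard $s$. The case just proved bounds the variance of $Y_s$ by $Ck\big((\ln B)/B+\bar c_s(\ln^2B)/T_d\big)$. The shard means are independent and $\sum_s\bar c_s=k\bar c$. Summing over $s$ and dividing by $k^2$ gives the claim. ∎
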